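# Is Any Base Model Good Enough for Learning from Verifiable Rewards?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The outcome of reinforcement learning with verifiable rewards (RLVR) depends on the base model. In their task-selection model of compositional reasoning, Barzilai, Wolf and Basri give a two-step problem that RLVR solves once each correct task has initial probability above $1/3$. We ask whether some level of base-model quality suffices for *every* verifier. On the negative side, none does. Except with two steps and two tasks, every base model, however accurate, is permanently driven away from the correct composition by some verifier. On the positive side, the resulting error is exponentially small. If each of $S\ge3$ steps is initially wrong with probability at most $q$, and $Sq$ is small, then the worst-case limiting error is $\exp(-\Theta(1/(Sq)))$. With two tasks per step it equals $\exp(-1/((S-2)q))$ up to polynomial factors. For any number of tasks we find the leading constant in the exponent as $S$ grows. Finally, this error floor comes from the gradient update. Refitting the model to its accepted rollouts has a sharp verifier-independent threshold, at one expected mistake per chain.

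## 1 Introduction

RLVR trains a language model by sampling chains of thought (CoTs) and reinforcing those that a verifier accepts. A common view is that it sharpens behavior the base model already has (Yue et al., 2025). On that view, its easiest job is to finish off a base model that already produces the correct CoT almost every time.

Barzilai et al. (2026) introduced a model in which this can be examined exactly. A CoT is a sequence of $S$ choices among $J$ tasks, and one composition of tasks is always accepted. They prove that RLVR learns it when each correct task keeps an advantage over its alternatives. They also study a verifier with $S=J=2$ for which the base model decides the outcome. Training succeeds if the correct tasks start with probability above $1/3$, and fails if they start below it.

The number $1/3$ belongs to one verifier. In practice one rarely knows how a verifier treats the exponentially many incorrect compositions. We therefore ask: *how good must the base model be if nothing is known about the verifier, except that it accepts the correct composition?*

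For $S=J=2$, step accuracy above $1/2$ is enough. This turns out to be the only nontrivial size at which any accuracy is enough. In larger problems RLVR can wear down correct steps while it repairs other steps, until it prefers a slightly inaccurate shortcut. From a good base model this takes exponentially long, and we compute the exponent.

**Contributions.**

- Theorem 5.2 shows that, unless $S=J=2$, every base model fails on some verifier.
- Theorem 5.3, our main result, determines the worst-case limiting error. Its exponent is sharp for every $S\ge3$ when $J=2$, and sharp up to a factor $S/(S-2)$ for every $J$.
- Theorem 5.4 gives a finite-batch guarantee for all verifiers. A per-step error of order $1/(S\log(1/\epsilon))$ suffices to reach error $\epsilon$ in $O(S/\epsilon)$ iterations.
- Section 6 shows that the limiting error is governed by the weakest steps of the base model, and that refitting to accepted rollouts removes it.

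## 2 Related Work

**RLVR and the base model.** The closest work is Barzilai et al. (2026), whose setting we adopt. Their positive result assumes a uniform task advantage. Their negative result concerns one verifier and a poor base model, and we use that verifier as a component of our construction. Foster et al. (2025) and Mousavi-Hosseini and Erdogdu (2026) relate the cost of post-training to the probability that the base model gives to good responses. Ran-Milo et al. (2026) and Rubin and Ringel (2026) analyze outcome-based training on specific reasoning problems. Our guarantees are uniform over verifiers, and our failures occur when the correct response starts with probability arbitrarily close to one.

**Softmax policy gradient.** With a full tabular policy and exact gradients, softmax policy gradient converges to an optimum (Agarwal et al., 2021; Mei et al., 2020), although possibly very slowly (Li et al., 2021). A known cause of delay is that a mediocre action gains probability while it beats the current average (Shang et al., 2026). Huang et al. (2026) show that this can make the optimal response exponentially unlikely before it recovers, even when it starts with constant probability. Our lower bound uses the same attraction. In the compositional model, however, the loss is permanent and no head start prevents it.

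**Learning in common-payoff games.** The steps of a CoT can be viewed as players with a shared payoff. Independent learners are known to favor actions that tolerate their partners' mistakes (Claus and Boutilier, 1998). Regions of attraction have been computed or certified for the replicator dynamics in terms of the payoffs (Panageas and Piliouras, 2016; Hirota, 2026). We ask what holds for all payoffs at once. Our condition that the mistake probabilities sum to less than one resembles the condition of Kajii and Morris (1997) for a different property, robustness to incomplete information.

**Refitting to accepted samples.** The update in Section 6.2 is an instance of expectation-maximization (Dempster et al., 1977; Dayan and Hinton, 1997), used for language models by Singh et al. (2024). Its monotonicity is classical, and Lemma A.1 uses the same Jensen argument.

## 3 Learning Without Assumptions on the Verifier

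Fix $S,J\ge2$. A task is a deterministic map from a prefix to a next token. A composition specifies the task applied at each of the $S$ steps. We relabel the tasks at each step so that compositions are vectors $c\in\{0,\dots,J-1\}^S$ and the target is $\mathbf 0$. A nonzero entry is a *mistake*, and $N(c)$ is the number of mistakes.

A verifier $V\in\{0,1\}$ sees a random prompt and the resulting CoT. It affects training only through the following object.

**Definition 3.1 (Loss table).** The loss $L(c)$ is the probability, over prompts, that the output of composition $c$ is rejected. A composition is *perfect* if $L(c)=0$.

Every table with values in $[0,1]$ occurs. Take constant tasks, so that the CoT spells out $c$. Let the prompt encode a uniform variable $U\in(0,1]$, and reject when $U\le L(c)$. Only the position of $U$ among the values of $L$ matters, so finitely many prompts suffice. We therefore identify verifiers with their tables.

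## 4 Setting and Preliminaries

**Model.** The model has logits $u_{s,j}\in\mathbb R$. It selects $c_s\sim\pi_s:=\mathrm{Softmax}(u_s)$, independently across steps and of the prompt. A *base model* is any initial choice of logits. We write
$$
p_s:=\pi_{s,0},\qquad q_s:=1-p_s,\qquad \Lambda:=\sum_s q_s=\mathbb E[N],\qquad f:=\mathbb P(V=0)=\mathbb E[L(c)].
$$
We call $f$ the *error*. Values at iteration $t$ are written $f_t$, $\Lambda_t$, $q_s^{(t)}$, and so on.

**Post-training.** Each iteration draws $B$ independent rollouts from $\mathbb P(\cdot\mid V=1)$. Let $\hat\nu_{s,j}$ be the fraction with $c_s=j$. Positive-sample REINFORCE, with step size $\kappa\in(0,1]$, performs
$$
u_{s,j}\leftarrow u_{s,j}+\kappa(\hat\nu_{s,j}-\pi_{s,j}). \tag{1}
$$
*Infinite-batch RLVR* replaces $\hat\nu_{s,j}$ by its mean $\nu_{s,j}:=\mathbb P(c_s=j\mid V=1)$. Its error is nonincreasing (Lemma A.1), and so has a limit $f_\infty$.

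This is the update of Barzilai et al. (2026, Lemmas A.2 and A.3), with $\kappa=\eta\gamma^2$ in their notation. We fix two conventions. As in their two-step example, every token is proposed by exactly one task. As in their proofs, the prompt and the rollout are conditioned on acceptance jointly.

**Assumptions.** We make one assumption on the verifier throughout.

**Assumption 4.1.** The target is perfect: $L(\mathbf 0)=0$.

## 5 Main Results: The Error Floor of RLVR

We measure a base model by its performance against the least favorable verifier.

**Definition 5.1.** A base model is *universal* if infinite-batch RLVR started from it has $f_\infty=0$ for every verifier. The *error floor* $\mathcal E_{S,J}(q)$ is the supremum of $f_\infty$ over all verifiers and all base models with $\max_s q_s^{(0)}\le q$.

All our bounds on the floor are uniform in $\kappa\in(0,1]$. Proofs are in the appendix.

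**Theorem 5.2.**

1. If $S=J=2$, every base model with $\Lambda_0<1$ is universal.
2. If $(S,J)\ne(2,2)$, no base model is universal. Each has $f_\infty>0$ for some verifier whose only perfect composition is the target.
3. If $S\ge3$, this verifier can be chosen so that $p_1,p_2\to0$. Moreover, with probability tending to one as $B\to\infty$, the run with batch size $B$ has error at least $f_\infty/2$ at all times.

For $S\ge3$ we use the *shortcut verifier*, with a small parameter $\beta>0$:
$$
L_\beta(c):=\begin{cases}
\mathbf 1\{c\neq\mathbf 0\} & \text{if } c_1=c_2=0,\\
\beta & \text{if exactly one of } c_1,c_2 \text{ is nonzero},\\
\beta/2 & \text{if both are nonzero}.
\end{cases} \tag{2}
$$
The first two steps choose a method. The correct method always works if the remaining steps are carried out without a slip. Any other choice is a shortcut, which ignores the remaining steps and fails on a small fraction of prompts. When the remaining steps are correct, (2) is $\beta$ times the loss table of the two-step example of Barzilai et al.

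While slips occur with probability above $\beta$, the correct tasks at steps 1 and 2 are at a disadvantage. Training is then a race between removing the slips and losing the correct method. The slips lose this race when $\beta$ is small enough.

### 5.1 The Size of the Floor

How small must $\beta$ be, and can another verifier do more harm? The next theorem answers both questions. Let $C_J:=\frac{J}{2(J-1)}\in(\frac12,1]$.

**Theorem 5.3.** Let $S\ge3$ and $0<\lambda:=(S-2)q\le1/24$. For every $J\ge2$,
$$
\frac{C_J}{Sq}-2\log\frac1\lambda-10\;\le\;\log\frac1{\mathcal E_{S,J}(q)}\;\le\;\frac{C_J}{(S-2)q}+3\log\frac1\lambda+11. \tag{3}
$$
For $J=2$, the leading term on the right is exact:
$$
e^{-11}\lambda^3\,e^{-1/\lambda}\;\le\;\mathcal E_{S,2}(q)\;\le\;e^{16}\lambda^{-1}\,e^{-1/\lambda}. \tag{4}
$$

Thus, with two tasks, the largest per-step error that guarantees limiting error $\epsilon$ is
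$$
q=\frac{1+o(1)}{(S-2)\log(1/\epsilon)}\qquad(\epsilon\to0),
$$
uniformly in $S$. For other $J$, the same holds up to an absolute constant factor.

**Why the floor is exponential.** The following is only intuition, with constants suppressed. Every rejected rollout contains a mistake, while an average rollout contains $\Lambda\ll1$ mistakes. So the correct tasks have an advantage in aggregate, whatever the verifier, and the error decays like $S/t$.

An individual step may still be at a disadvantage, and then $1/q_s$ can fall by about $f_t$ per iteration. These losses form a harmonic series. They exhaust the initial value $1/q$ when $S\log t\approx1/q$. The coefficient $S-2$ reflects that a trap needs two corrupted steps, which leaves $S-2$ steps to supply the slips.

### 5.2 Reaching a Given Error with Finite Batches

Above the floor, up to a constant in its exponent, learning is efficient.

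**Theorem 5.4.** Let $\epsilon\in(0,1/2]$ and $\delta\in(0,1)$. Suppose that
$$
\max_s q_s^{(0)}\le\frac{1}{400\,S\log(2/\epsilon)},\qquad T:=\Big\lceil\frac{16S}{\kappa\epsilon}\Big\rceil,\qquad B\ge\frac{10^4S^2\log(ST/\delta)}{\epsilon^2}.
$$
Then, for every verifier, update (1) gives $f_T\le\epsilon$ with probability at least $1-\delta$.

None of the parameters depends on $J$. The proof keeps the acceptance probability at least $1/2$, so an accepted rollout costs at most two attempts on average. By Theorem 5.3, for $S\ge3$ and small $\epsilon$, the hypothesis on the base model cannot be relaxed by more than a constant factor.

For comparison, Barzilai et al. (2026, Theorem 5.4) allow weak base models but assume a uniform task advantage. Their iteration bound is quadratic in $S/\epsilon$ and grows as the advantage shrinks.

## 6 What Causes the Floor?

### 6.1 How the Floor Depends on the Weakest Steps

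Theorem 5.3 is stated in terms of $S\max_s q_s$. One might hope to replace this by the expected number of mistakes $\Lambda$. For long chains, that fails badly.

**Proposition 6.1.** Let $0<a\le1/4$ and $S\ge2+16/a$. There is a base model with $\Lambda_0=a$, and a shortcut verifier, for which $f_\infty\ge a/100$.

This base model generates the entire target with probability at least $1-a$, so its initial error is at most $a$. Unlimited training improves on it by at most a constant factor. The construction places half of the expected mistakes on steps 1 and 2, and spreads the rest thinly.

### 6.2 How the Floor Depends on the Update

Instead of taking a gradient step on the accepted rollouts, one can fit them by maximum likelihood. With an infinite batch, this *refitting* update is
$$
\pi_{s,j}\leftarrow\mathbb P(c_s=j\mid V=1). \tag{5}
$$
It uses the same statistics as (1), but it has a sharp threshold.

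**Theorem 6.2.** Run (5), with any $S,J\ge2$.

1. If $\Lambda_0<1$, then for every verifier and every $t$,
$$
f_t\le\frac1{t+1}\log\frac1{1-\Lambda_0}.
$$
If the target is the only perfect composition, the policy converges to it.
2. For every base model with $\Lambda_0>1$, there is a verifier whose only perfect composition is the target and for which the probability of the target tends to zero.

In particular, refitting succeeds on every verifier from the base models of Theorem 5.3 and Proposition 6.1.

## 7 Discussion

An accurate base model can replace structural assumptions on the verifier, down to an error of $\exp(-\Theta(1/(Sq)))$. Below that level, the gradient update can turn a nearly correct model into one committed to a shortcut. This happens even though the policy class contains a perfect solution, the error never increases, and another update using the same statistics succeeds.

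Three questions remain. For $J\ge3$ and fixed $S$, we place the leading coefficient only between $C_J/S$ and $C_J/(S-2)$. Our lower bounds concern infinite or sufficiently large batches, and small batches may behave differently. Finally, conditioning on acceptance separately for each prompt gives extra weight to rare hard prompts, and our analysis does not cover that update.

## A Proofs for Section 5

### A.1 Additional Notation

We assume $L\not\equiv0$, since otherwise $f=0$. Then $0<f<1$ at all finite logits. A superscript $+$ denotes the value after one update, and $\Delta$ denotes the increment. Norms are Euclidean. The batch is infinite unless stated otherwise.

Let $z_s:=\log(p_s/q_s)$. Then $1/q_s=1+e^{z_s}$, so $\log q_s$ is a decreasing, 1-Lipschitz function of $z_s$. Define
$$
\mu_{s,j}:=\mathbb P(c_s=j\mid V=0),\qquad g:=\nu-\pi,\qquad d:=\pi-\mu,\qquad \xi:=\hat\nu-\nu,\qquad h:=\frac{\kappa f}{1-f}.
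$$
Since $\pi=(1-f)\nu+f\mu$, we have $\kappa g=hd$, and the update is $\Delta u=hd+\kappa\xi$. It preserves $\sum_j u_{s,j}$ for each $s$. By Bayes' rule,
$$
g_{s,j}=\frac{\pi_{s,j}\,\big(f-\mathbb E[L\mid c_s=j]\big)}{1-f}. \tag{6}
$$

Assumption 4.1 gives $f\le\Lambda$ and $M:=\mathbb E[N\mid V=0]\ge1$. The entries of $d_s$ sum to zero, so $\|d_s\|^2\ge2C_Jd_{s,0}^2$. Hence
$$
\sum_s d_{s,0}=M-\Lambda\ge1-\Lambda,\qquad \|d\|^2\ge\frac{2C_J}{S}(M-\Lambda)^2. \tag{7}
$$

The infinite-batch update can be written $\pi^+_{s,j}\propto\pi_{s,j}e^{\kappa g_{s,j}}$. In this form it is defined and continuous in $(\pi,L)$ wherever $f<1$, including at policies with zero entries.

### A.2 Lemmas for an Arbitrary Verifier

We first bound the progress of one update, and then the damage it can do to one step.

**Lemma A.1.** For any batch,
$$
\log\frac{1-f^+}{1-f}\ge\frac\kappa2\big(\|g\|^2-\|\xi\|^2\big).
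$$
In particular, with an infinite batch, $f^+\le f\,(1-h\|d\|^2/2)$.

*Proof.* Let $v=\kappa(g+\xi)$. We have $(1-f^+)/(1-f)=\mathbb E[\pi^+(c)/\pi(c)\mid V=1]$. Jensen's inequality gives
$$
\log\frac{1-f^+}{1-f}\ge\sum_s\Big(\langle\nu_s,v_s\rangle-\log\sum_j\pi_{s,j}e^{v_{s,j}}\Big).
$$
By Hoeffding's lemma, the inner logarithm is at most
$$
\langle\pi_s,v_s\rangle+\tfrac18\big(\max_jv_{s,j}-\min_jv_{s,j}\big)^2\le\langle\pi_s,v_s\rangle+\tfrac14\|v_s\|^2.
$$
As $\kappa\le1$, the sum is at least $\kappa\big(\langle g,g+\xi\rangle-\frac12\|g+\xi\|^2\big)=\frac\kappa2(\|g\|^2-\|\xi\|^2)$. For the last claim, set $\xi=0$ and bound the left side above by $(f-f^+)/(1-f)$. ∎

**Lemma A.2.** For any batch, $\Delta z_s\ge-2hq_s-2\kappa\|\xi_s\|$. With an infinite batch, $1/q_s^+\ge1/q_s-2h$.

*Proof.* For $j\ne0$ we have $d_{s,j}\le q_s$ and $d_{s,0}\ge-q_s$. So $u_{s,j}-u_{s,0}$ increases by at most $2hq_s+2\kappa\|\xi_s\|$. The first claim follows from $e^{-z_s}=\sum_{j\ne0}e^{u_{s,j}-u_{s,0}}$. When $\xi=0$, it gives $e^{z_s^+}\ge e^{z_s}(1-2hq_s)\ge e^{z_s}-2h$. ∎

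The next lemma describes the initial phase, in which no step has yet been worn down.

**Lemma A.3.** We always have $\sum_th_t=\infty$. If $\max_sq_s^{(0)}\le q$ and $Sq\le1/8$, then $h_t\le\frac87Sq\le\frac17$ for all $t$. In that case there is a time $t_1$ such that $\Lambda_t\le1/2$ for $t<t_1$, and
$$
\frac1q-2S\le\sum_{t<t_1}2h_t\le\frac1q-S,\qquad \sum_{t<t_1}2h_t\Lambda_t\le S\log\frac1{Sq}.
$$

*Proof.* Each logit moves by at most $h_t$. If $\sum_th_t$ were finite, the logits would converge to a finite vector. There $f>0$, which contradicts $h_t\to0$.

The bound on $h_t$ follows from $f_t\le f_0\le Sq$. Let $\sigma_t:=\sum_{i<t}2h_i$, and let $t_1$ be the first time with $\sigma_t\ge1/q-2S$. Then $\sigma_{t_1}\le1/q-S$. For $t<t_1$, Lemma A.2 gives $\Lambda_t\le S/(1/q-\sigma_t)\le1/2$. This bound increases with $\sigma_t$, so
$$
\sum_{t<t_1}2h_t\Lambda_t\le\int_0^{1/q-S}\frac{S\,d\sigma}{1/q-\sigma}=S\log\frac1{Sq}.\qquad∎
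$$

To follow the run beyond this phase when $J=2$, we cap the contribution of each step to a potential.

**Lemma A.4.** Let $J=2$. Fix $K$ with $\omega:=Se^{2-K}\le1/2$, and let $\Psi:=\sum_s\min(z_s,K)$. Then
$$
\Delta\Psi\ge2h\Big(1-\Lambda-\frac{2\omega}{f}\,\mathbb P(N=0)\Big).
$$

*Proof.* Here $\Delta z_s=2h(\mu_{s,1}-q_s)$, and $|\Delta z_s|=2\kappa|g_{s,0}|\le2$. Let $I:=\{s:z_s\le K-2\}$. For $s\in I$, the corresponding term of $\Psi$ changes by exactly $\Delta z_s$. For $s\notin I$, it changes by at least $\min(0,\Delta z_s)\ge-2hq_s$. Writing $N_I$ for the number of mistakes in $I$, we get
$$
\Delta\Psi\ge2h\big(\mathbb E[N_I\mid V=0]-\Lambda\big)\ge2h\big(1-\Lambda-\mathbb P(N_I=0\mid V=0)\big).
$$
A rejected rollout with $N_I=0$ has a mistake outside $I$. The probability of a mistake outside $I$ is at most $\omega$. By independence, $\mathbb P(N_I=0,V=0)\le\omega\,\mathbb P(N_I=0)$ and $\mathbb P(N=0)\ge(1-\omega)\mathbb P(N_I=0)$. Together these give the claim. ∎

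### A.3 Lemmas for the Shortcut Verifier

Suppose $L(c)$ depends only on which steps are mistakes. Let $D_s:=\mathbb E[L\mid c_s\ne0]-\mathbb E[L\mid c_s=0]$. By (6),
$$
g_{s,0}=\frac{p_sq_sD_s}{1-f},\qquad g_{s,j}=-\frac{\pi_{s,j}}{q_s}\,g_{s,0}\quad(j\ne0). \tag{8}
$$
Consequently $\Delta z_s=\chi_s\kappa g_{s,0}$ for some $\chi_s\in[1,2]$. If a single wrong task carries all of the mass $q_s$, then $\chi_s=2$. If the wrong tasks are equally likely, then $\chi_s=2C_J$. The update preserves both properties.

For $L_\beta$, let $Q:=1-\prod_{s\ge3}p_s$ be the probability of a slip. Then
$$
f=p_1p_2Q+\beta\big(p_1q_2+q_1p_2+\tfrac12q_1q_2\big),\qquad D_1=-p_2Q+\tfrac\beta2(3p_2-1). \tag{9}
$$
The formula for $D_2$ is symmetric, and $p_sD_s=p_1p_2(1-Q)$ for $s\ge3$.

**Lemma A.5.** Let $\beta>0$. If $p_1,p_2<1/3$ at some time, then $p_1,p_2\to0$, $u_{1,0},u_{2,0}\to-\infty$, and $f_\infty=\beta/2$.

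*Proof.* By (8), (9) and induction, $p_1$ and $p_2$ decrease from that time on, and $D_1,D_2$ stay below a negative constant. If $p_s$ had a positive limit for some $s\in\{1,2\}$, then $z_s$ would fall by at least a fixed amount in each iteration, a contradiction. So $z_1,z_2\to-\infty$. The remaining claims follow from $\Delta u_{s,0}\le\Delta z_s/2$ and from (9). ∎

**Lemma A.6.** Let $n:=S-2\ge1$. Let $q,q'>0$ satisfy $2q+nq'\le\vartheta\le1/4$, and define
$$
Q_0:=1-(1-q')^n,\qquad W^*:=\frac{1/q+\log(1/q)}{1-2\vartheta},\qquad\beta:=\vartheta\,Q_0\,e^{-C_JW^*/n}.
$$
There is a base model with $q_1=q_2=q$ and $q_s=q'$ for $s\ge3$ such that $f_\infty=\beta/2$ under $L_\beta$.

*Proof.* At steps $s\ge3$, make the wrong tasks equally likely. At steps 1 and 2, put all the wrong mass on one task. We show that this policy reaches $p_1=p_2<1/3$ in finite time. By continuity, a nearby policy with full support and the same $q_s$ also reaches $p_1,p_2<1/3$. Lemma A.5 then finishes the proof.

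By symmetry, steps 1 and 2 remain identical, as do the other $n$ steps. Let
$$
w:=\frac{2\kappa p_1p_2Q}{1-f},\qquad W_t:=\sum_{i<t}w_i.
$$
Since $p_1p_2Q\le f\le f_0\le\vartheta$, we have $w\le8\vartheta/3$.

*The slips disappear slowly.* For $s\ge3$ we have $Q\ge nq_sp_s^{n-1}\ge nq_s(1-Q)$. So (8) gives
$$
\Delta z_s=C_J\,w\,\frac{q_s(1-Q)}{Q}\le\frac{C_Jw}{n}.
$$
Thus $q_s^{(t)}\ge q'e^{-C_JW_t/n}$. The map $x\mapsto1-(1-x)^n$ is increasing and concave on $[0,1]$ and vanishes at zero, so $Q_t\ge Q_0e^{-C_JW_t/n}$. In particular, $\beta\le\vartheta Q_t$ as long as $W_t<W^*$.

*Meanwhile the first two steps are worn down.* At such times, (9) gives $D_1\le-p_2(Q-\beta)\le-(1-\vartheta)p_2Q$. Hence $\Delta z_1\le-x$, where $x:=(1-\vartheta)wq_1$. Let $\varphi(z):=e^z+z$. Using $e^{-x}\le1-x+x^2/2$,
$$
\Delta\varphi(z_1)\le-\frac{x}{q_1}+\frac{e^{z_1}x^2}{2}\le-(1-\vartheta)w+\frac{w^2}{8}\le-(1-2\vartheta)w.
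$$

Suppose that $p_1\ge1/3$ at all times. Then $w_t$ is bounded away from zero while $W_t<W^*$, so there is a first time with $W_t\ge W^*$. Initially $\varphi(z_1)\le1/q+\log(1/q)-1$, so at that time $\varphi(z_1)\le-1$. Hence $z_1<-1$ and $p_1<1/3$, a contradiction. ∎

### A.4 Proof of Theorem 5.2

**The case $S=J=2$.** Here $1-\Lambda=p_1p_2-q_1q_2=(1-e^{-z_1-z_2})\,\mathbb P(N=0)$. So $\Lambda_0<1$ means that $a:=z_1^{(0)}+z_2^{(0)}>0$.

Suppose $f_\infty>0$. In Lemma A.4, take $K\ge\max_sz_s^{(0)}$ so large that $2\omega/f_\infty\le(1-e^{-a})/2$. Then $\Psi_0=a$. Whenever $\Psi\ge a$, we have $z_1+z_2\ge a$, and so
$$
\Delta\Psi\ge h\,(1-e^{-a})\,\mathbb P(N=0).
$$
We also have $z_s\ge a-K$ and $h\ge\kappa f_\infty$, so the right side is at least a positive constant. Thus $\Psi\to\infty$, contradicting $\Psi\le2K$.

**The case $S\ge3$.** Fix a base model and first take $\beta=0$ in (2). Every rejected rollout then has $c_1=c_2=0$. For $s\in\{1,2\}$ this gives $d_{s,0}=-q_s$, and hence $\Delta z_s\le-hq_s$. So $q_1$ and $q_2$ increase. Since $\sum_th_t=\infty$, we get $z_1,z_2\to-\infty$.

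In particular, $p_1,p_2<1/3$ at some finite time. By continuity, the same holds for all small $\beta>0$. Fix such a $\beta$. The target is then the only perfect composition, and Lemma A.5 gives $p_1,p_2\to0$ and $f_\infty=\beta/2$.

We turn to finite batches. Shift the logits so that $\sum_ju_{s,j}=0$ for each $s$. Choose $t_0$ at which the infinite-batch run has $u_{1,0},u_{2,0}<-3$. Since $\mathbb E\|\xi\|^2\le S/B$ at every policy, the iterates up to time $t_0$ converge in probability to their infinite-batch values. So with probability tending to one, $f_t\ge\beta/4$ for $t\le t_0$, and both logits are below $-3$ at time $t_0$.

While $u_{1,0},u_{2,0}\le-2$, we have $p_1,p_2\le e^{-2}<1/7$. Then $f\ge\beta/4$. Moreover, (8) and (9) give $\nu_{s,0}\le(1-b)p_s$ for $s\in\{1,2\}$, where $b:=\beta/5$. The count $B\hat\nu_{s,0}$ is binomial. Conditionally on the past,
$$
\mathbb E\,e^{bB\Delta u_{s,0}/\kappa}\le\exp\big(B\nu_{s,0}(e^b-1)-bBp_s\big)\le1,
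$$
because $(1-b)(e^b-1)\le b$. Thus $e^{bBu_{s,0}/\kappa}$, stopped when either logit first exceeds $-2$, is a nonnegative supermartingale. By the maximal inequality, the probability that either logit ever exceeds $-2$ after time $t_0$ is at most $2e^{-bB/\kappa}$. This proves part 3.

**The case $S=2$, $J\ge3$.** Let $L:=(1-\beta)L'+\beta L''$, where
$$
L'(c):=\mathbf 1\{c_1\ge2,\ c_2\ne1\},\qquad L''(c):=1-\mathbf 1\{c=(0,0)\}-\tfrac12\mathbf 1\{c=(1,1)\}.
$$
Write $y_s:=\pi_{s,1}$ and $r_s:=1-p_s-y_s$. Define
$$
\Phi:=u_{1,0}+u_{2,0}-u_{1,1}-u_{2,1}=\log\frac{p_1p_2}{y_1y_2}.
$$
Let $\mathcal T$ be the open set where $\Phi<-\log16$ and $r_s<\frac12\sqrt{p_sy_s}$ for both $s$.

*The set $\mathcal T$ is invariant for every $\beta\in[0,1]$.* At either step, a task $k\ge2$ has the largest loss whatever the other step does. By (6), its logit cannot increase, and so $u_{s,0}+u_{s,1}$ cannot decrease. Therefore
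$$
\frac{r_s}{\sqrt{p_sy_s}}=\sum_{k\ge2}e^{u_{s,k}-(u_{s,0}+u_{s,1})/2}
$$
is nonincreasing.

The numerator in (6) is linear in $L$. It therefore suffices to check that $L'$ and $L''$ each contribute a nonpositive amount to $\Delta\Phi$ on $\mathcal T$. Up to a nonnegative factor, $L'$ contributes
$$
p_1-y_1-y_2-\frac{p_2y_2}{1-y_2}.
$$
This is nonpositive if $p_1\le y_1$. Otherwise $p_2<y_2/16$, so $1-y_2=p_2+r_2\le\sqrt{p_2y_2}$. The fraction is then at least $1-y_2$, and the expression is at most $p_1-y_1-1\le0$.

Up to a nonnegative factor, $L''$ contributes
$$
\sum_{s=1}^2\Big[p_1p_2(1-p_s+y_s)-\tfrac12y_1y_2(1+p_s-y_s)\Big]\le4p_1p_2-y_1y_2(p_1+p_2).
$$
If $p_1+p_2\ge1/4$, this is nonpositive because $p_1p_2<y_1y_2/16$. Otherwise, note that $r_s\le(p_s+y_s)/4$ gives $p_s+y_s\ge4/5$, so $y_s>1/2$. Then
$$
4p_1p_2\le(p_1+p_2)^2\le\tfrac14(p_1+p_2)\le y_1y_2(p_1+p_2).
$$

*For $\beta=0$, every run enters $\mathcal T$.* Let $H_t:=\sum_{i<t}h_i$, which tends to infinity. At step 1, the logits $u_{1,0}$ and $u_{1,1}$ increase by $hp_1$ and $hy_1$, and all others decrease. So $p_1+y_1$ is nondecreasing and $u_{1,0}+u_{1,1}\to\infty$. This gives $r_1/\sqrt{p_1y_1}\to0$. Also, $u_{1,0}-u_{1,1}\le H_t+O(1)$.

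At step 2, the logit $u_{2,1}$ increases by $hy_2$, and all others decrease. Hence $y_2\to1$ and $u_{2,1}=(1+o(1))H_t$. The other $J-1$ tasks have equal conditional loss. By (6), their logits fall by amounts proportional to their probabilities, each at most 1. So the gap between any two of them never exceeds the larger of 1 and its initial value. As the sum of the logits is conserved, each equals $-(1+o(1))H_t/(J-1)$. It follows that $r_2/\sqrt{p_2y_2}\to0$ and
$$
\Phi\le-(1+o(1))\frac{H_t}{J-1}\to-\infty.
$$

By continuity, the run also enters $\mathcal T$ for small $\beta>0$. The target is then the only perfect composition. From the time of entry, $p_1p_2<1/16$, and so $f\ge\frac{15}{16}\cdot\frac\beta2$. ∎

### A.5 Proof of Theorem 5.3

Throughout, $n=S-2$ and $\lambda\le Sq\le3\lambda\le1/8$.

**Lower bound on the floor.** Apply Lemma A.6 with $q'=q$ and $\vartheta=3\lambda$. Then $Q_0\ge1-e^{-\lambda}\ge\lambda/2$. We have $1/q=n/\lambda\le\lambda^{-n}$ and $(1-6\lambda)^{-1}\le1+8\lambda$. Therefore
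$$
\frac{W^*}{n}\le(1+8\lambda)\Big(\frac1\lambda+\log\frac1\lambda\Big)\le\frac1\lambda+\log\frac1\lambda+10.
$$
Since $C_J\le1$, we obtain $\mathcal E_{S,J}(q)\ge\beta/2\ge\frac34e^{-10}\lambda^3e^{-C_J/\lambda}$. This proves the right inequality in (3) and the left inequality in (4).

**Upper bound on the floor for all $J$.** Fix a base model and a verifier, and take $t_1$ from Lemma A.3. We claim that, for $t<t_1$,
$$
\log\frac{f}{f^+}\ge\frac{2C_J}{S}\,h\,(1-2\Lambda-8Sq). \tag{10}
$$
If $M>3$, this follows from Lemma A.1 and (7), since $(M-\Lambda)^2/2\ge1$.

Suppose $M\le3$. Let $e_c$ be the concatenation of the one-hot vectors of $c_1,\dots,c_S$, and let $X(c):=\langle d,e_c-\pi\rangle$. Jensen's inequality, applied to each softmax normalizer, gives $\pi^+(c)/\pi(c)\le e^{hX(c)}$. Hence
$$
f^+/f\le\mathbb E[e^{hX}\mid V=0],\qquad\text{while}\qquad\mathbb E[X\mid V=0]=-\|d\|^2.
$$
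Step $s$ contributes $\sum_j\pi_{s,j}(d_{s,c_s}-d_{s,j})$ to $X$. The term $j=0$ is at most $2q_s$, and the other terms total at most $2q_s$. Thus $hX\le4h\Lambda\le1$.

Next, $\|e_{c_s}-\pi_s\|^2$ is at most $2$ if $c_s\ne0$, and at most $2q_s^2$ if $c_s=0$. By Cauchy–Schwarz,
$$
\mathbb E[X^2\mid V=0]\le(2M+2\Lambda)\|d\|^2\le7\|d\|^2.
$$
Since $e^x\le1+x+x^2$ for $x\le1$, we obtain $f^+/f\le1-h(1-7h)\|d\|^2$. Now (10) follows from (7), $(M-\Lambda)^2\ge1-2\Lambda$ and $7h\le8Sq\le1$.

Summing (10) over $t<t_1$ and applying Lemma A.3 gives
$$
\log\frac1{f_\infty}\ge\frac{C_J}{S}\Big(\frac1q-2S-2S\log\frac1{Sq}-8S\Big)\ge\frac{C_J}{Sq}-2\log\frac1\lambda-10.
$$

**Sharp upper bound for $J=2$.** Let $K:=1/\lambda+\log S-13$. Since $1/\lambda\ge24$, we have $K\ge\log(S/\lambda)\ge\log(1/q)\ge\log S$. We show that
$$
f_\infty\le\frac{2e^{2-K}}{q}=\frac{2e^{15}}{Sq}\,e^{-1/\lambda},
$$
which implies the right inequality in (4). Suppose not. Then $2\omega/f_t\le Sq\le1/8$ for all $t$, and Lemma A.4 gives
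$$
\Delta\Psi\ge2h\big(1-\Lambda-Sq\,\mathbb P(N=0)\big). \tag{11}
$$

*The potential becomes large in the initial phase.* We start from $\Psi_0\ge S\log\frac{1-q}{q}\ge S\log\frac1q-S$. Summing (11) with Lemma A.3 gives
$$
\Psi_{t_1}\ge\Psi_0+\Big(\frac1q-2S\Big)-S\log\frac1{Sq}-S\ge\frac1q+S\log S-4S.
$$
Since $13(S-2)\ge4S+1$ for $S\ge3$, at time $t_1$ we have
$$
\Psi\ge(S-2)K+2\log S+1. \tag{12}
$$

*After that it keeps growing.* Suppose (12) holds. Every set $A$ of $k\ge2$ steps then satisfies
$$
\sum_{s\in A}z_s\ge\Psi-(S-k)K\ge(k-2)K+2\log S+1.
$$
The probability that the mistakes are exactly $A$ is $\mathbb P(N=0)\exp(-\sum_{s\in A}z_s)$. Using $k-1\le\binom k2$ and $e^K\ge S$,
$$
\frac{\mathbb E[\max(N-1,0)]}{\mathbb P(N=0)}\le\frac1{eS^2}\sum_{k\ge2}\binom Sk\binom k2e^{-(k-2)K}=\frac1{eS^2}\binom S2(1+e^{-K})^{S-2}\le\frac12.
$$
Therefore
$$
1-\Lambda=\mathbb P(N=0)-\mathbb E[\max(N-1,0)]\ge\tfrac12\mathbb P(N=0),
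$$
and (11) gives $\Delta\Psi\ge\frac34h\,\mathbb P(N=0)$. In particular, (12) persists.

Under (12), every $z_s\ge-K$, so $\mathbb P(N=0)$ is bounded away from zero. Also $h\ge\kappa f_\infty>0$. Thus $\Psi\to\infty$, contradicting $\Psi\le SK$. ∎

### A.6 Proof of Theorem 5.4

Let $q:=1/(400S\log(2/\epsilon))$ and $\zeta:=\epsilon/(50S)$. Conditionally on the past, $\xi_s$ is a centered average of $B$ independent one-hot vectors. So $\mathbb E\|\xi_s\|\le B^{-1/2}$, and changing one rollout changes $\|\xi_s\|$ by at most $\sqrt2/B$. The bounded differences inequality gives
$$
\mathbb P\big(\|\xi_s\|>B^{-1/2}+x\big)\le e^{-Bx^2}.
$$
Take $x=\zeta/2$ and apply a union bound. With probability at least $1-\delta$, we have $\|\xi_s\|\le\zeta$ for all $s$ and all $t<T$. We work on this event.

Let $\ell_t:=-\log(1-f_t)$ and $b_t:=(1+\kappa t/(16S))^{-1}$. We prove by induction that, for $t\le T$,
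$$
\ell_t\le b_t\qquad\text{and}\qquad\max_sq_s^{(t)}\le4q.
$$
Both hold at $t=0$. Suppose they hold up to some $t<T$. Then $f_i\le\Lambda_i\le4Sq\le1/2$ for $i\le t$.

Since $f/(1-f)\ge\ell$, inequality (7) gives $\|g\|^2\ge\ell_t^2/(4S)$ at time $t$. Also $b_t\ge\epsilon/2$, so $\zeta\le b_t/(25S)$. The map $x\mapsto x-\kappa x^2/(8S)$ is increasing on $[0,1]$, so Lemma A.1 yields
$$
\ell_{t+1}\le b_t-\frac{\kappa b_t^2}{8S}+\frac{\kappa S\zeta^2}{2}\le b_t-\frac{\kappa b_t^2}{16S}\le b_{t+1}.
$$

For the second claim, $h_i\le2\kappa b_i$ for $i\le t$, and
$$
\kappa\sum_{i<T}b_i\le1+16S\log(1+1/\epsilon)\le17S\log(2/\epsilon),\qquad\kappa T\le\frac{17S}{\epsilon}.
$$
By Lemma A.2,
$$
z_s^{(0)}-z_s^{(t+1)}\le8q\sum_{i\le t}h_i+2\kappa T\zeta\le\frac{272}{400}+\frac{34}{50}<\log4.
$$
Hence $q_s^{(t+1)}\le4q$, which completes the induction. Finally, $f_T\le\ell_T\le b_T\le\epsilon$. ∎

## B Proof of Proposition 6.1

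Apply Lemma A.6 with $q=a/4$, $q'=a/(2n)$ and $\vartheta=1/4$. Then $\Lambda_0=a$ and $Q_0\ge1-e^{-a/2}\ge a/4$. Moreover, $W^*\le4/q=16/a\le n$. Therefore $f_\infty=\beta/2\ge a/(32e)>a/100$. ∎

## C Proof of Theorem 6.2

Under (5), the error is nonincreasing, because Jensen's inequality gives
$$
\log\frac{1-f^+}{1-f}\ge\mathbb E\Big[\log\frac{\pi^+(c)}{\pi(c)}\,\Big|\,V=1\Big]=\sum_s\mathrm{KL}(\nu_s\,\|\,\pi_s)\ge0.
$$
Also $\Lambda^+=\mathbb E[N\mid V=1]$. The law of total expectation therefore gives
$$
1-\Lambda=(1-f)(1-\Lambda^+)-\mathbb E\big[(N-1)\mathbf 1\{V=0\}\big]. \tag{13}
$$

**Part 1.** By Assumption 4.1, the last expectation is nonnegative. Iterating (13),
$$
1-\Lambda_0\le(1-\Lambda_{t+1})\prod_{i\le t}(1-f_i)\le e^{-(t+1)f_t}.
$$
This is the stated bound. If the target is the only perfect composition, then $\mathbb P(c\ne\mathbf 0)\le f_t/\min_{c\ne\mathbf 0}L(c)\to0$.

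**Part 2.** First take $L=\mathbf 1\{N=1\}$. Then (13) reads $\Lambda^+-1=(\Lambda-1)/(1-f)$. So $\Lambda_t$ is nondecreasing. As it is bounded by $S$, we get $\sum_tf_t<\infty$.

Each $\pi_{s,j}$ changes by at most $f_t/(1-f_0)$, so the policy converges. Its limit has $\Lambda>1$ and $\mathbb P(N=1)=0$. If at most one step had $p_s=0$ in the limit, independence would give $\mathbb P(N=1)>0$. Hence two steps have $p_s\to0$. Relabel them as steps 1 and 2.

Now take $L=(1-\beta)\mathbf 1\{N=1\}+\beta L_1$, where $L_1$ is the table (2) with parameter 1. For $\beta>0$, the target is the only perfect composition. By continuity, for small $\beta>0$ the run reaches $p_1,p_2<1/3$.

Let $N'$ count the mistakes outside step 1. When $p_2<1/3$, we have $\mathbb P(N'=1)\ge\mathbb P(N'=0)$. So (9) gives
$$
D_1\le(1-\beta)\big(\mathbb P(N'=0)-\mathbb P(N'=1)\big)+\tfrac\beta2(3p_2-1)\le\tfrac\beta2(3p_2-1),
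$$
and symmetrically for $D_2$. By (8), the update is $p_s^+=p_s+p_sq_sD_s/(1-f)$. From then on, $p_1$ and $p_2$ decrease, and $D_1,D_2$ stay below a negative constant. Hence $p_1,p_2\to0$. ∎
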